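# A Torelli Theorem for Low-Coherence Sensing Matrices Built from Traces of Algebraic Geometric Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abin, Shahrivari and Amini attach a sensing matrix to a curve of genus $g$ over $\mathbb F_q$, $q=p^e$. The functions whose only pole has order at most $r$ and lies at a fixed point are evaluated at $m$ other rational points, traced to $\mathbb F_p$, and exponentiated. We ask whether the matrix still determines the curve. We prove that it does when $m\ge 9q/10$ and $3g+3\le r\le c\sqrt q/p$, where $c>0$ is an absolute constant. Among such designs over $\mathbb F_q$, the null space, known only up to permutations and phase changes of the coordinates, determines the curve, the pole and the evaluation points up to isomorphism and field automorphisms. For $r\ge 3g+3$, this covers every design whose published coherence bound is below a small absolute constant. The main step shows that every permutation equivalence between two such trace codes comes from an isomorphism of curves. This also determines the permutation groups of these codes.

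*Keywords:* Algebraic-geometric code, code equivalence, compressed sensing, Torelli theorem, trace code.

---

## 1. Introduction

In compressed sensing, a sparse vector is recovered from its image under a fat matrix $\mathbf\Phi$, typically by $\ell_1$ minimization [2]. Exact recovery depends only on the null space of $\mathbf\Phi$. For complex signals, it is also unaffected by permuting the coordinates or changing their phases. Two matrices that look different may therefore define the same sensing problem.

Codes and curves are a standard source of explicit sensing matrices [3, 4, 5]. Abin, Shahrivari and Amini [1] use the trace of a one-point algebraic geometry (AG) code, and give examples from lines, elliptic curves and Hermitian curves. Their coherence bound depends on the curve only through its genus and the number of points used. Moreover, the trace discards the $\mathbb F_q$-linear structure of the code. This raises the question studied here: *can different curves produce the same sensing problem?* We show that, when $m\ge9q/10$ and $3g+3\le r\le c\sqrt q/p$, this happens only for curves that are isomorphic up to a field automorphism.

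Before the trace is taken, the answer is known. Márquez-Corbella, Martínez-Moro and Pellikaan [6] recover a curve from an AG code of suitable degree by using the quadrics through its points. The related cryptanalysis in [7] does not cover subfield subcodes, which are the duals of trace codes. For the line with all its affine points, the trace code is the dual of an extended BCH code, and its permutation group was found by Berger and Charpin [8]. Their method uses a doubly transitive group, which a general curve does not provide. Products of trace codewords have been used for distinguishers [9, 10] and, in genus zero, for key recovery [11]. The dimension and distance of traces of AG codes are studied in [12, 13].

Curves can also be recovered from the $L$-functions of their abelian covers [14, 15]. The closest such result, by Booher and Voloch [15], uses Artin–Schreier covers, but it needs exponential sums over extension fields, labelled by the functions that define them. Our data are unlabelled and involve only $\mathbb F_q$-points. To our knowledge, no reconstruction theorem for traces of AG codes from a proper extension field was known in positive genus.

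### 1.1. Road-map

A fourth-moment computation, of the kind used in independent component analysis [16], recovers the trace code from the matrix. Over $\mathbb F_q$, this code spans a space $W$ of sums of Frobenius powers of functions. These sums can have degree far above the number of points, so an identity between their values need not hold on the curve.

We replace the highest Frobenius powers by Padé approximants, using auxiliary functions shaped like those in Bombieri's version of Stepanov's method [17]. An element of $W$ then becomes a rational function of degree below $m$ whose derivative has a very simple form. Differentiating a relation such as $h^2\in W$ shows that a Frobenius power of $h$ agrees at most points with a function of much smaller degree. This produces a morphism between the two curves. Intersection theory on a product surface bounds its degree, and symmetry shows that it is an isomorphism.

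### 1.2. Outline

Section 2 fixes the notation and recalls the construction. Section 3 states the results for codes and matrices and applies them to the three families of curves in [1]. Section 4 concludes. Appendices A and B collect the tools, and Appendix C proves the theorem on codes.

## 2. Preliminaries

Let $k=\mathbb F_q$ with $q=p^e$. Write $\mathrm{Tr}:k\to\mathbb F_p$ for the trace and put $\zeta=\exp(2\pi\mathrm i/p)$. Let $\mathcal X$ be a smooth, projective, geometrically irreducible curve of genus $g$ over $k$, with function field $K$. The degree of $F\in K$ is the degree of its pole divisor. For a rational point $P_\infty$, put
$$L_a=\mathcal L(aP_\infty),\qquad A=\bigcup_{a\ge0}L_a .$$
Then $a+1-g\le\dim L_a\le a+1$, and every integer $a\ge2g$ is the pole order of an element of $A$ [18].

Fix $x\in A$ of least positive pole order $d$. Then $d\le g+1$, and $x\notin K^p$ by minimality. For a subspace $U\subseteq K$ and a power $T$ of $p$, we write $U^T=\{u^T:u\in U\}$. A product of subspaces means the span of the products of their elements.

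A *design* is a tuple $(\mathcal X,P_\infty,D,r)$, where $D$ is a set of $m$ rational points other than $P_\infty$. Its trace code is
$$\mathcal C=\big\{(\mathrm{Tr}f(P))_{P\in D}:f\in L_r\big\}\subseteq\mathbb F_p^D .$$
Objects belonging to a second design over $k$ carry a prime.

A ring isomorphism $\tau:A'\to A$ acts on $k$ by $\gamma\mapsto\gamma^{p^{-j}}$ for some $j$. It *induces* a bijection $\pi$ between the rational points other than the poles, characterized by
$$f(\pi P)=(\tau f)(P)^{p^j}\qquad(f\in A').\tag{1}$$
Geometrically, $\tau$ identifies $(\mathcal X,P_\infty)$ with a conjugate of $(\mathcal X',P'_\infty)$ under an automorphism of $k$. We call the two designs *isomorphic* if some $\tau$ induces a map with $\pi(D)=D'$.

### 2.1. Matrix Design

**Design 1** ([1]). Choose one codeword $z$ from each coset of the constant words in $\mathcal C$. The columns of the $m\times n$ matrix $\mathbf\Phi$ are the vectors $m^{-1/2}(\zeta^{z_P})_{P\in D}$.

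Two matrices of the same size are *equivalent* if
$$\mathbf\Phi'=\mathbf V\mathbf\Phi\mathbf M,\tag{2}$$
where $\mathbf V$ is invertible and $\mathbf M$ is a permutation matrix times a unitary diagonal matrix. Equivalently, such an $\mathbf M$ carries one null space onto the other. The choices in Design 1 do not affect the equivalence class.

## 3. Main Contribution

Let $c\in(0,1)$ be a sufficiently small absolute constant. A design is *admissible* if
$$m\ge\frac{9q}{10},\qquad 3g+3\le r\le\frac{c\sqrt q}{p}.\tag{3}$$

**Theorem 1.** *Consider two admissible designs over $\mathbb F_q$. Let $\pi:D\to D'$ be a bijection such that $\mathcal C=\{z'\circ\pi:z'\in\mathcal C'\}$. Then $\pi$ is induced by a unique ring isomorphism $A'\to A$.*

*In particular, the permutation group of the trace code of an admissible design is the group of ring automorphisms of $A$ that preserve $D$.*

We assume neither $g=g'$ nor $r=r'$. By duality, the theorem also holds for the subfield subcodes $\mathcal C^\perp$. The proof is given in Appendix C.

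**Theorem 2.** *If two admissible designs over $\mathbb F_q$ have equivalent matrices, then they are isomorphic. Conversely, isomorphic designs with $r=r'$ have equivalent matrices.*

*Proof.* A ring isomorphism $A'\to A$ preserves pole orders, and $\mathrm{Tr}$ is invariant under $p$-th powers. The converse therefore follows from (1).

Now assume (2). Since $r\ge2g+3$, any four distinct points of $D$ impose independent conditions on $L_r$. Hence the coordinates of a random codeword are uniform and four-wise independent. In particular, $\mathbf\Phi\mathbf\Phi^*=\mathbf\Phi'\mathbf\Phi'^*=(n/m)\mathbf I$, so $\mathbf V$ is unitary. For the columns $\phi_l$ of either matrix, expansion gives
$$\frac{m^2}{n}\sum_l|\langle a,\phi_l\rangle|^4=\begin{cases}2\|a\|_2^4-\|a\|_4^4,&p\text{ odd},\ a\in\mathbb C^m,\\ 3\|a\|_2^4-2\|a\|_4^4,&p=2,\ a\in\mathbb R^m.\end{cases}\tag{4}$$

When $p=2$, we may take $\mathbf V$ real. Indeed, $\mathbf V$ sends each column of $\mathbf\Phi$ to a phase times a real vector, and the phases of two non-orthogonal columns agree up to sign. Any two columns $\phi,\widetilde\phi$ have a common non-orthogonal column, because
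$$\frac{m^2}{n}\sum_l\langle\phi,\phi_l\rangle^2\langle\widetilde\phi,\phi_l\rangle^2=1+2\langle\phi,\widetilde\phi\rangle^2-\frac2m>0 .$$
So all the phases agree up to sign, and we can move their common factor into $\mathbf M$.

For every $p$, (4) now shows that $\mathbf V^*$ maps each standard basis vector to a vector whose $\ell_2$ and $\ell_4$ norms both equal $1$. Such a vector has one nonzero entry. Thus $\mathbf V=\mathrm{diag}(v)\mathbf\Pi$ for a permutation matrix $\mathbf\Pi$.

The image of the constant column shows that $v$ is proportional to $\zeta^{z_0}$ for some $z_0\in\mathcal C'$. For each $z\in\mathcal C$, the vector $\zeta^{z_0+\mathbf\Pi z}$ is then proportional to $\zeta^{z'}$ for some $z'\in\mathcal C'$. Since $\mathcal C'$ contains the constants, $\mathbf\Pi z\in\mathcal C'$. The codes have equal size, so $\mathbf\Pi\mathcal C=\mathcal C'$, and Theorem 1 applies. □

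**Remark 1.** The coherence bound of [1, Theorem 4] is
$$B=\frac{p\,(q+1-m+g_\alpha\lfloor2\sqrt q\rfloor)}{2m},\qquad g_\alpha=pg+\frac{(p-1)(r-1)}2 .$$
Every design with $r\ge3g+3$ and $B\le c/24$ is admissible. Indeed, if $m\le q$ then $B\ge(q-m)/m$, which gives $m\ge9q/10$. Serre's bound gives $m\le q+g\lfloor2\sqrt q\rfloor\le q+r\sqrt q$. Hence
$$B\ge \frac{p^2r\sqrt q}{12(q+r\sqrt q)},$$
and so $p^2r\le c\sqrt q$.

### 3.1. Examples

In these examples, $D$ consists of all rational points other than $P_\infty$. The condition on $m$ then follows from the condition on $r$ and the Hasse–Weil bound.

**Genus Zero Curves**

**Example 1.** Let $A=k[x]$ and $3\le r\le c\sqrt q/p$. The permutation group of $\mathcal C$ consists of the maps $x\mapsto ax^{p^j}+b$ with $a\ne0$. This case is known [8]. For $p=2$ and $r\le2$, the code is a first-order Reed–Muller code and is preserved by every $\mathbb F_2$-affine permutation. So the lower bound on $r$ in Theorem 1 is sharp for $p=2$, $g=0$.

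**Elliptic Curves**

**Example 2.** Let $6\le r\le c\sqrt q/p$. Two elliptic curves give equivalent matrices exactly when one is isomorphic over $k$ to a conjugate of the other. Every element of $k$ is a $j$-invariant. We therefore obtain at least $q/e$ pairwise inequivalent matrices, although the number of rows and the bound $B$ take at most $4\sqrt q+1$ values.

**Hermitian Curves**

**Example 3.** Consider $y^p+y=x^{p+1}$ with $e$ even and $\frac32p(p-1)+3\le r\le c\sqrt q/p$. The curve is defined over $\mathbb F_p$. It has $p^3(p^2-1)$ automorphisms fixing $P_\infty$, all defined over $\mathbb F_{p^2}$ [18]. Hence the permutation group of $\mathcal C$ has order exactly $e\,p^3(p^2-1)$.

## 4. Conclusion

Under (3), taking traces, exponentiating and passing to the null space preserves the curve, its pole and its evaluation points, up to isomorphism and field automorphisms. We have not computed $c$, and the result does not cover the small matrices simulated in [1]. The range $2g-1\le r\le3g+2$, which [1] also allows, is not treated. Our proof shows that the curve is determined, but it gives no efficient algorithm for finding it.

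## Appendix A. Standard Tools

From now on, all designs are admissible. Constants in $O(\cdot)$ are absolute and independent of $c$, which is chosen last.

Let $W$ be the $k$-span of $\mathcal C$ in $k^D$. Since $\mathrm{Tr}(af)=\sum_ja^{p^j}f^{p^j}$ and the automorphisms of $k$ are linearly independent,
$$W=\Big\{\sum_{j=0}^{e-1}f_j^{p^j}\Big|_D:\ f_j\in L_r\Big\}.\tag{5}$$
This space is stable under $p$-th powers and $p$-th roots.

**Theorem 3** (Weil, Bombieri [19]). *If $F\in K$ is not of the form $w^p-w$ with $w\in\bar kK$, then*
$$\Big|\sum_P\zeta^{\mathrm{Tr}F(P)}\Big|\le(2g+2\deg F)\sqrt q,$$
*where $P$ runs over the rational points that are not poles of $F$.*

**Theorem 4** (Mumford, Saint-Donat [20]). *For $s\ge2g+2$, the graded ring $\bigoplus_aL_{as}$ is generated in degree one, and its relations are generated in degree two.*

Consequently, a semilinear map from $L_s$ to a commutative $k$-algebra extends to a ring homomorphism on $A$ if it sends $1$ to $1$ and respects all quadratic relations.

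**Theorem 5** (Castelnuovo–Severi [21, Ex. V.1.9]). *On a product of two smooth projective curves, let the bidegree $(\alpha,\beta)$ of a divisor be its intersection numbers with the two fibre classes. The bilinear form $\alpha\beta'+\alpha'\beta-E\cdot E'$ on divisors is positive semidefinite.*

**Lemma 1.** *Let $F\in K$ have degree $O(r)$.*

*(a) If $\mathrm{Tr}F$ vanishes at $0.89q$ or more rational points, then $F=w^p-w$ for some $w\in\bar kK$. Moreover, $\mathrm{Tr}F$ vanishes at every rational point that is not a pole of $F$.*

*(b) If $F$ agrees with some $h\in W$ at all but $q/100$ points of $D$, then $F\in A$ and $F=h$ on all of $D$.*

*Proof.* (a) The curve has at most $1.01q$ rational points, so the sum in Theorem 3 has modulus at least $0.77q$. The bound there is $O(cq)$, which forces $F=w^p-w$. Let $\sigma$ be the $q$-Frobenius on coefficients. Then $w^\sigma-w\in\mathbb F_p$, and at a rational point that is not a pole,
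$$\mathrm{Tr}F(P)=w(P)^q-w(P)=w^\sigma-w .$$
This constant must be zero.

(b) For each $a\in k$, (5) gives $f_a\in L_r$ with $\mathrm{Tr}(ah)=\mathrm{Tr}f_a$ on $D$. Part (a) applies to $aF-f_a$.

Suppose that $F$ has a nonzero polar part $\sum_l\gamma_lt^{-l}$ at a geometric point other than $P_\infty$. Choose $l$ prime to $p$ such that some $\gamma_{lp^j}$ is nonzero. The polar part of $aF$ is that of a function $w^p-w$, so
$$\sum_j(a\gamma_{lp^j})^{1/p^j}=0\qquad\text{for all }a\in k .$$
A suitable $p$-power of the left side is a nonzero polynomial in $a$ of degree at most $\deg F<q$. This is impossible, so $F\in A$. Now (a) gives $\mathrm{Tr}(aF)=\mathrm{Tr}(ah)$ on $D$ for every $a$, and hence $F=h$ on $D$. □

**Lemma 2.** *If all members of a finite additive group of functions on a curve have degree at most $M$, then one divisor of degree at most $2M$ bounds all their poles.*

*Proof.* At a place where some member has a pole, the members with less than the maximal pole order form a proper subgroup. So at least half of the members attain the maximum. Now average the degree over the group. □

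## Appendix B. Short Functions and Lifts

Let $Q$ be the least power of $p$ with $Q\ge1000r$, and put $T=q/Q$. By (3),
$$rT\le\frac q{1000},\qquad \frac{rQ}{q}=\frac rT\le\frac QT\le10^6c^2 .\tag{6}$$
Thus every quantity $O(Q)$ is as small a fraction of $T$ as we wish, and every quantity $O(rQ)$ is as small a fraction of $q$ as we wish.

Let $\mathcal X_1$ be the curve with function field $K^T$. The $q$-Frobenius of $\mathcal X$ factors into $k$-morphisms $F_T:\mathcal X\to\mathcal X_1$ and $F_Q:\mathcal X_1\to\mathcal X$, of degrees $T$ and $Q$. On $\mathcal Y=\mathcal X_1\times\mathcal X$, consider the curves
$$\Gamma_1=\{(F_TP,P)\}\cong\mathcal X,\qquad\Gamma_2=\{(R,F_QR)\}\cong\mathcal X_1 .$$
Each $P\in D$ gives a point $(F_TP,P)$ of $\Gamma_1\cap\Gamma_2$.

A rational function on $\mathcal Y$ has *bidegree* $(\alpha,\beta)$ if it has degree $\alpha$ in the first variable and $\beta$ in the second. With the matching convention for divisors, $\Gamma_1$ and $\Gamma_2$ have bidegrees $(1,T)$ and $(Q,1)$. Their self-intersections are $T(2-2g)$ and $Q(2-2g)$.

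Let $E$ be the pole divisor of a function of bidegree $(\alpha,\beta)$. It is linearly equivalent to the zero divisor and shares no component with it, so $E^2\ge0$. Theorem 5 and the Cauchy–Schwarz inequality give
$$E^2\le2\alpha\beta,\qquad E\cdot\Gamma_1\ge\alpha T-2\sqrt{g\alpha\beta T},\qquad E\cdot\Gamma_2\le\alpha+\beta Q+2\sqrt{g\alpha\beta Q}.\tag{7}$$

Call an element of $K$ *short* if it is the restriction to $\Gamma_1$ of a function of bidegree $(O(Q),O(r))$. We use three properties of this notion.

**(S1)** Sums, products and quotients of boundedly many short functions are short. Functions of degree $O(r)$ are short, and so are the elements of $L_{O(Q)}^TL_{O(r)}$.

**(S2)** A nonzero function on $\mathcal Y$ with $\beta<T$ has neither a zero nor a pole along $\Gamma_1$, because $\Gamma_1$ has second degree $T$. In particular, a short function has a unique extension of bidegree $(O(Q),O(r))$.

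**(S3)** Let $\partial_l$ be the $l$-th Hasse derivative with respect to $x$, where $1\le l<100$. If $\rho$ is short and $S\in\sum_jL_r^{p^j}$, then $\partial_l(S+\rho)$ is short.

To verify (S3), note that $\deg x\le g+1$ and that $dx$ has at most $3g$ zeros. The chain rule in a local parameter therefore gives $\deg\partial_lF=O(\deg F+g+1)$. Also, $\partial_l(f^{p^j})$ equals $(\partial_{l/p^j}f)^{p^j}$ if $p^j\mid l$, and is zero otherwise. Hence $\partial_lS$ has degree $O(r)$.

Since $\partial_l$ is $K^T$-linear, $\partial_l\rho$ is obtained by differentiating the extension of $\rho$ in the second variable. The same degree estimate keeps $\beta=O(r)$. By the quotient rule, $\alpha$ grows by a factor of at most $l+1$. This proves (S3).

The next lemma moves an equation from $\Gamma_1$ to $\Gamma_2$, where its coefficients have small degree.

**Lemma 3.** *Let $H\in K$ agree with $h\in k^D$ at all but $O(rQ)$ points. Suppose that $\lambda_2H^2+\lambda_1H+\lambda_0=0$, where the $\lambda_i$ are short and not all zero. Then there are $\psi_i\in K$ of degree $O(rQ)$, not all zero, such that*
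$$\psi_2h^{2Q}+\psi_1h^Q+\psi_0=0$$
*at all but $O(rQ)$ points of $D$. If $\lambda_2=0$, then $\psi_2=0$.*

*Proof.* Extend the $\lambda_i$ to $\mathcal Y$ and divide by an extension of least order along $\Gamma_2$. No quotient has a pole along $\Gamma_2$, and one of them equals $1$. By (7), their pole divisors have intersection number $O(rQ)$ with $\Gamma_2$. Their restrictions to $\Gamma_2$ are therefore functions $\psi_i^T$ with $\deg\psi_i=O(rQ)$.

For all but $O(rQ)$ points $P\in D$, the quotients are regular at $(F_TP,P)$ and $H(P)=h(P)$. Evaluating there gives $\sum_i\psi_i(P)^Th(P)^i=0$. Raise this to the power $Q$. □

**Lemma 4.** *Given $n_1,n_2,n_3\in L_{2rQ}$, there are $G_0,\dots,G_3\in L_{\lfloor4Q/5\rfloor}^TL_{100r}$ such that $G_i=n_i^TG_0$ on $D$ for $i=1,2,3$, and $G_0$ vanishes at no more than $101rQ$ points of $D$. If $n_1=n_2$, then $G_1=G_2$.*

*Proof.* Put $\alpha=\lfloor4Q/5\rfloor$. Let $(v_l)$ be a basis of $L_{100r}$ with distinct pole orders. Since $\alpha<Q$, comparing pole orders shows that each element of $U=L_\alpha L_{100r}^Q$ is uniquely of the form $\sum_lu_lv_l^Q$ with $u_l\in L_\alpha$. Thus $\dim U\ge0.79Q\cdot99r$.

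Consider the linear equations $J_i=n_iJ_0$ for $i=1,2,3$, in unknowns $J_0,\dots,J_3\in U$. Each equation takes values in $L_{\alpha+102rQ}$, which has dimension at most $103rQ$. Since $4\cdot0.79\cdot99>3\cdot103$, there is a nonzero solution, and it has $J_0\ne0$.

Write $J_i=\sum_lu_{il}v_l^Q$ and put $G_i=\sum_lu_{il}^Tv_l$. On $D$ we have $v_l^q=v_l$, so $G_i=J_i^T$ there. Finally, $J_0$ has at most $101rQ$ zeros. □

Separating the terms with $p^j\ge T$ in (5) writes each $h\in W$ as
$$h=S+n_0^T\ \text{ on }D,\qquad S\in\sum_{p^j<T}L_r^{p^j}\subseteq L_{rT/p},\qquad n_0\in L_{rQ/p}.\tag{8}$$
Apply Lemma 4 with $n_i=n_0$ for some $i$. We call
$$H=S+G_i/G_0=N/G_0,\qquad N=G_0S+G_i,$$
a *lift* of $h$. Any three elements of $W$ have lifts with a common denominator $G_0$. Lifts have the following properties.

**(L1)** The functions $N,G_0\in A$ have degree at most $0.81q$, and $N=G_0h$ on $D$. Hence $\deg H\le0.81q$, and $H=h$ at all but $O(rQ)$ points.

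**(L2)** The derivatives $\partial_lH$ are short for $1\le l<100$, by (S3).

**(L3)** If $\deg F\le3q/100$ and $F=h$ at all but $q/100$ points of $D$, then $H=F$. Indeed, $G_0F-N$ has degree at most $0.84q$ and at least $0.89q$ zeros.

## Appendix C. Proof of Theorem 1

Say that $F\in K$ *represents* $h\in k^D$ if $\deg F\le q/100$ and $F=h$ at all but $q/100$ points of $D$. Counting zeros shows that a representative is unique.

Put $\nu=2$ for odd $p$ and $\nu=3$ for $p=2$. In both cases $\nu\neq0$ in $k$, and $\nu-1$ is a power of $p$.

**Lemma 5.** *Suppose that $h,h^\nu\in W$ and that $h$ takes no value more than $q/100$ times. Then $h^{p^j}$ has a representative for some $j$.*

*Proof.* Assume that no such $j$ exists. Write $h=S+n_0^T$ and $h^\nu=\widehat S+\widehat n^T$ as in (8). Apply Lemma 4 to
$$n_1=n_0,\qquad n_2=n_0^{\nu-1},\qquad n_3=n_0^\nu-\widehat n .$$
Expanding $h^\nu=(S+n_1^T)(S^{\nu-1}+n_2^T)$ shows that
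$$G_0(S^\nu-\widehat S)+G_1S^{\nu-1}+G_2S+G_3$$
vanishes on $D$. Its degree is at most $0.81q<m$, so it is zero in $K$. Put
$$\rho_i=G_i/G_0,\qquad H=S+\rho_1,\qquad\xi=\rho_2-\rho_1^{\nu-1}.$$
Then $H$ is a lift of $h$, the function $\xi$ is short, and $\xi=0$ for odd $p$. The identity becomes
$$H^\nu+\xi H=\widehat H,\qquad\text{where }\ \widehat H=\widehat S+\rho_1\rho_2-\rho_3 .\tag{9}$$

If $H\in K^{p^i}$ with $p^i\ge100$, then $H^{1/p^i}$ represents $h^{p^{-i}}$, contrary to our assumption. So there is a largest power $l=p^i$ with $H,\xi\in K^l$, and $l<100$. On $K^l$, the operator $\partial_l$ is a derivation with kernel $K^{pl}$. Applying it to (9) gives
$$\nu(\partial_lH)H^{\nu-1}+(\partial_l\xi)H+(\xi\,\partial_lH-\partial_l\widehat H)=0 .$$
The coefficients are short by (S1) and (S3). By the choice of $l$, this is a nonzero polynomial equation in $H$.

Lemma 3 gives a nonzero equation of degree at most $\nu-1$ for $h^Q$. Its coefficients have degree $O(rQ)$, and it holds at all but $O(rQ)$ points. It cannot have degree zero, because its constant term would have too many zeros. It cannot have degree one, because $h^Q$ would then have a representative. This finishes the proof for odd $p$.

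Let $p=2$. The argument applies to every Frobenius power of $h$. Hence for each $a\in\mathbb Z/e\mathbb Z$, the function $h_a=h^{2^{-a}}$ satisfies
$$h_a^2+\theta_ah_a+\eta_a=0$$
at all but $O(rQ)$ points, where $\theta_a,\eta_a\in K$ have degree $O(rQ)$. Squaring the equation for $a+1$ and subtracting gives
$$(\theta_a-\theta_{a+1}^2)h_a+(\eta_a-\eta_{a+1}^2)=0$$
at all but $O(rQ)$ points. Since $h_a$ has no representative, $\theta_a=\theta_{a+1}^2$ in $K$. Counting zeros then gives $\eta_a=\eta_{a+1}^2$.

Going once around $\mathbb Z/e\mathbb Z$, we obtain $\theta_0=\theta_0^q$ and $\eta_0=\eta_0^q$ in $K$. Both are therefore constants. So $h$ takes at most two values outside a set of $O(rQ)$ points, which contradicts the hypothesis. □

We now prove the theorem.

**Step 1: Set-up.** At least $r/2-g\ge r/6$ pole orders in $[1,r]$ are prime to $p$. Choose one function in $A$ of each such order. A nonzero linear combination of these functions has pole order prime to $p$, so its trace is nonzero on $D$ by Lemma 1(a). Therefore
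$$er/6\le\dim\mathcal C=\dim\mathcal C'\le e(r'+1).$$
Put $s=r'-d'$. Since $r'\ge3g'+3$ and $d'\le g'+1$, we have
$$s\ge2g'+2,\qquad x'\in L'_s,\qquad r=O(s).$$

For an integer $j$, which we will adjust several times, write
$$[y]=(y\circ\pi)^{p^{-j}}\in k^D\qquad(y\in A').$$
This is a semilinear ring homomorphism that maps $L'_{r'}$ into $W$. The function $[x']$ takes each value at most $d'$ times, and $x'^\nu\in L'_{r'}$. By Lemma 5, we can choose $j$ so that $[x']$ has a representative $\Psi$, which is necessarily nonconstant. Taking $p$-th roots and adjusting $j$, we may assume that $\Psi\notin K^p$.

**Step 2: Lifts are short.** We prove the following claim.

*If $[x']$ has a representative $\Psi\notin K^p$, then for each $y\in L'_s$ the function $[y]$ has a lift $H$ with $H^{\nu-1}$ short.*

Take lifts $H,H_2,H_3$ of $[y],[x'y],[x'^\nu]$ with a common denominator $G_0$. By (L3), $H_3=\Psi^\nu$, and $\Psi$ is itself a lift of $[x']$. The function $G_0(\Psi H-H_2)$ has degree at most $0.82q$ and at least $0.89q$ zeros, so $H_2=\Psi H$. Differentiating with $\partial=\partial_1$ gives
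$$\Psi^{\nu-1}=\frac{\partial H_3}{\nu\,\partial\Psi},\qquad H=\frac{\partial H_2-\Psi\,\partial H}{\partial\Psi}.$$
All the derivatives are short by (L2). The first formula shows that $\Psi^{\nu-1}$ is short. Raising the second to the $p$-power $\nu-1$ proves the claim.

**Step 3: An embedding of function fields.** Apply Lemma 3 to the linear equation satisfied by the short function $H^{\nu-1}$. It shows that $[y]^{(\nu-1)Q}$ has a representative of degree $O(rQ)$, with $O(rQ)$ exceptional points. Absorb the exponent $(\nu-1)Q$ into $j$, and denote the representative of $[y]$ by $\tau(y)$. By uniqueness, $\tau$ is additive and semilinear on $L'_s$, and $\tau(1)=1$.

By Lemma 2, one divisor of degree $O(rQ)$ bounds the poles of all the functions $\tau(y)$. The same averaging bounds the union of their exceptional sets by $O(rQ)$, since the $y$ for which a given point is not exceptional form a subgroup.

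Thus a quadratic relation in $L'_s$ is carried to a function of degree $O(rQ)$ with $m-O(rQ)$ zeros, which must be zero. By Theorem 4, $\tau$ extends to a ring homomorphism $A'\to K$. It is injective because $\tau(x')$ is nonconstant, so it extends to $K'$.

The extension $K'/k(x')$ is separable. Hence $\tau(x')\in K^p$ implies $\tau(K')\subseteq K^p$. In that case we replace $\tau$ by its $p$-th root and adjust $j$. After finitely many replacements, $\tau(x')\notin K^p$, and $\tau(y)$ still represents $[y]$ with degree $O(rQ)$ for all $y\in L'_s$.

Let $\delta=[K:\tau(K')]$, and fix $y_0\in L'_s$ of pole order exactly $s$. Then $\delta s=\deg\tau(y_0)=O(rQ)$, so
$$\delta=O(Q).\tag{10}$$

**Step 4: The degree is bounded.** Apply Step 2 again, now with $\Psi=\tau(x')$. By (L3), every lift of $[y]$ equals $\tau(y)$. Hence $\tau(y)^{\nu-1}$ is short for all $y\in L'_s$. Let $\Lambda(y)$ be its extension to $\mathcal Y$. By (S2), $\Lambda$ is additive and semilinear, and $\Lambda(1)=1$.

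View the $\Lambda(y)$ as functions on the second factor, over the function field of the first. By Lemma 2, every quadratic expression in them has second degree $O(r)<T$. So (S2) shows that $\Lambda$ respects quadratic relations. By Theorem 4, it extends to a semilinear field embedding $K'\to k(\mathcal Y)$.

Let $(\alpha,\beta)$ be the bidegree of $\Lambda(y_0)$, so that $\beta=O(r)$. We claim that $\alpha=0$. Otherwise, with the second variable generic, $\Lambda$ defines a nonconstant map from the first factor to a conjugate of $\mathcal X'$. Since $y_0$ has degree $s$, it follows that $\alpha\ge s$.

Let $E_0$ and $E$ be the zero and pole divisors of $\Lambda(y_0)$. At any point, the local intersection numbers satisfy
$$\min\{I(E_0,\Gamma_1),\,I(E,\Gamma_1)\}\le I(E_0,E).$$
Thus at most $E_0\cdot E=E^2$ poles cancel on restriction to $\Gamma_1$. Using (7), (6) and $g,\beta=O(r)=O(\alpha)$, we obtain
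$$(\nu-1)\delta s=\deg\Lambda(y_0)|_{\Gamma_1}\ \ge\ \alpha T-2\sqrt{g\alpha\beta T}-2\alpha\beta\ \ge\ \frac{\alpha T}2\ \ge\ \frac{sT}2 .$$
This contradicts (10) and (6).

So $\Lambda(y_0)$ depends only on the second variable, and its restriction to $\Gamma_1$ has degree $\beta=O(r)=O(s)$. Hence $\delta=O(1)$ and $\delta s=O(r)$.

**Step 5: The isomorphism.** For $y\in L'_s$, we now have $\deg\tau(y)\le\delta s=O(r)$. Lemma 1(b) gives $\tau(y)\in A$ and $\tau(y)=[y]$ on all of $D$. Since $L'_s$ generates $A'$, we obtain $\tau(A')\subseteq A$, and (1) holds for every $P\in D$.

Exchanging the two designs gives an embedding $\tau':A\to A'$ of degree $\delta'=O(1)$, which satisfies (1) for $\pi^{-1}$ and has $\tau'(x)\notin K'^p$. Put $u=\tau\tau'(x)$. Then $\deg u=\delta\delta'd=O(r)$. The chain rule and $\tau(x')\notin K^p$ give $u\notin K^p$.

Combining the two instances of (1) gives $x=u^{p^a}$ on $D$ for an integer $a$, which we may choose with $|a|\le e/2$. Thus $x-u^{p^a}$ (if $a\ge0$) or $x^{p^{-a}}-u$ (if $a<0$) vanishes on $D$. Its degree is $O(r\sqrt q)<m$, so it is zero in $K$. Neither $x$ nor $u$ is a $p$-th power, so $a=0$ and $u=x$.

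Hence $\delta\delta'=1$, and $\tau$ is an isomorphism of function fields. Since $\tau(x')\in A$, it matches $P'_\infty$ with $P_\infty$. Therefore $\tau(A')=A$.

For uniqueness, suppose that a ring automorphism $\sigma$ of $A$ induces the identity on $D$. The same degree argument, applied to $u=\sigma(x)$, shows that the exponent $j$ in (1) is zero modulo $e$. Then $\sigma f-f$ vanishes on $D$ for each $f\in L_r$, and so $\sigma f=f$. Since $L_r$ generates $A$, $\sigma$ is the identity. □

## References

[1] H. Abin, F. Shahrivari, A. Amini, Explicit matrices with low coherence based on algebraic geometric codes.

[2] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[3] R. A. DeVore, Deterministic constructions of compressed sensing matrices, Journal of Complexity 23 (2007) 918–925.

[4] A. Amini, V. Montazerhodjat, F. Marvasti, Matrices with small coherence using $p$-ary block codes, IEEE Transactions on Signal Processing 60 (2012) 172–181.

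[5] S. Li, F. Gao, G. Ge, S. Zhang, Deterministic construction of compressed sensing matrices via algebraic curves, IEEE Transactions on Information Theory 58 (2012) 5035–5041.

[6] I. Márquez-Corbella, E. Martínez-Moro, R. Pellikaan, On the unique representation of very strong algebraic geometry codes, Designs, Codes and Cryptography 70 (2014) 215–230.

[7] A. Couvreur, I. Márquez-Corbella, R. Pellikaan, Cryptanalysis of McEliece cryptosystem based on algebraic geometry codes and their subcodes, IEEE Transactions on Information Theory 63 (2017) 5404–5418.

[8] T. P. Berger, P. Charpin, The permutation group of affine-invariant extended cyclic codes, IEEE Transactions on Information Theory 42 (1996) 2194–2209.

[9] J.-C. Faugère, V. Gauthier-Umaña, A. Otmani, L. Perret, J.-P. Tillich, A distinguisher for high-rate McEliece cryptosystems, IEEE Transactions on Information Theory 59 (2013).

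[10] S. El Khalfaoui, M. Lhotel, J. Nardi, Goppa-like AG codes from $C_{a,b}$ curves and their behaviour under squaring their dual, IEEE Transactions on Information Theory 70 (2024).

[11] M. Bardet, R. Mora, J.-P. Tillich, Polynomial time key-recovery attack on high rate random alternant codes, IEEE Transactions on Information Theory 70 (2024).

[12] P. Le, S. Chetty, On the dimension of AG trace codes, arXiv:0902.1729.

[13] G. Cohen, D. Doron, N. Goldgraber, T. Manket, Tracing AG codes: toward meeting the Gilbert–Varshamov bound, arXiv:2511.08788.

[14] G. Cornelissen, Curves, dynamical systems and weighted point counting, arXiv:1209.5782.

[15] J. Booher, J. F. Voloch, Recovering affine curves over finite fields from $L$-functions, arXiv:2012.08683.

[16] A. Frieze, M. Jerrum, R. Kannan, Learning linear transformations, in: 37th IEEE Symposium on Foundations of Computer Science, 1996.

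[17] E. Bombieri, Counting points on curves over finite fields (d'après S. A. Stepanov), Séminaire Bourbaki, Exposé 430, 1973.

[18] H. Stichtenoth, Algebraic Function Fields and Codes, 2nd edition, Springer, 2009.

[19] E. Bombieri, On exponential sums in finite fields, American Journal of Mathematics 88 (1966) 71–105.

[20] B. Saint-Donat, Sur les équations définissant une courbe algébrique, Comptes Rendus de l'Académie des Sciences, Série A 274 (1972) 324–327 and 487–489.

[21] R. Hartshorne, Algebraic Geometry, Springer, 1977.
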